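# Sparse Bayesian multidimensional scaling under misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian multidimensional scaling (sBMDS) fits a $D$-dimensional map of $N$ objects to a subset of their dissimilarities, such as $B$ bands or $L$ landmark columns of the matrix. Its theory assumes that the data came from such a map, which is false whenever the method is used to reduce dimension. We determine which subsets give the same map as the full matrix when the model is wrong. We assume i.i.d. objects with square-integrable dissimilarities, a noise scale confined to a compact interval, and a subset fixed in advance with a growing number of pairs per object. For every $D$, the posterior recovers the full-data distances on the retained pairs, for all populations with a well-separated best map, if and only if the graph of retained pairs is *asymptotically completely positive*. If its maximum degree is comparable to its mean degree, recovery extends to all pairs, under every sufficiently diffuse prior, if and only if the graph also has no sparse cut. Bands and landmarks violate complete positivity whenever $B,L\le(1-\epsilon)N$, and each is inconsistent on some data whose only misspecification is the dimension. When $B,L=o(N)$, bands asymptotically overstate the fit by at most half as much as landmarks, and no smaller factor holds for all $D$. Finally, $B$ freely chosen cyclic diagonals can give the guarantee for all pairs and all such priors if and only if $B/\log N\to\infty$.

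## 1 Introduction

Multidimensional scaling (MDS) represents objects by points whose distances approximate observed dissimilarities. The Bayesian version (BMDS) of Oh and Raftery (2001) attaches a likelihood to this representation, so that it can form one layer of a larger model. That likelihood has a term for each pair of objects. To lower its cost, Sheth, Smith and Holbrook (2024) keep either $B$ bands of the dissimilarity matrix (B-sBMDS) or $L$ landmark columns (L-sBMDS).

They study posterior consistency for one-dimensional data generated by the model. Their later Barnes–Hut method is consistent in any fixed dimension, again when the true locations lie in the fitted space (Sheth, Smith and Holbrook, 2026). Recent guarantees for spectral methods likewise assume an underlying low-dimensional configuration (Vishwanath and Arias-Castro, 2025; Chen, Chen and Zhang, 2026). Applications are different: one analysis in Sheth et al. (2024) places 768-dimensional text embeddings in the plane. There is then no true map, and what matters is whether the sparse posterior finds the map that the full posterior would have found. Simulations in that paper suggest that bands nearly do so and that landmarks are less robust. Trosset and Priebe (2024) and Murray and Pickarski (2024) develop population limits of MDS for general dissimilarities, but with all pairs observed.

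We characterize the subsets that reproduce the full-data map. The obstruction is that a sparse fit can apply different maps to different groups of indices, while the pairs that would penalize it have been discarded. Averaging more pairs does not remove this effect. Complete positivity is exactly the property that excludes it, and neither bands nor landmarks have that property. Two instances of the effect are familiar elsewhere: degenerate solutions in multidimensional unfolding (Busing, Groenen and Heiser, 2005) and spatially ordered states for long-range potentials (Gates and Penrose, 1970). That quotients of a graph govern its ground state energies is standard in graph limit theory (Borgs et al., 2018). Our main construction shows that the single BMDS likelihood, in any fixed dimension and on Euclidean data, detects every failure of complete positivity.

Section 2 sets out the model and states the characterization. Section 3 compares bands with landmarks, quantifies their failure on Gaussian data and finds how many well-chosen diagonals are needed. Section 4 discusses limitations, and the appendices contain the proofs.

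## 2 Methods

### 2.1 Bayesian multidimensional scaling

Fix $D\ge1$ and $0<\sigma_-\le\sigma_0\le\sigma_+<\infty$. BMDS models the dissimilarity $\delta_{nn'}$ by the truncated normal law $N_{(0,\infty)}(d_{nn'},\sigma^2)$, where $d_{nn'}=\|x_n-x_{n'}\|$ and $x_n\in\mathbb R^D$. Up to a constant, the negative log-likelihood of one pair is
$$\ell_\sigma(\delta,d)=\frac{(\delta-d)^2}{2\sigma^2}+\log\Phi(d/\sigma)+\log\sigma ,$$
where $\Phi$ is the standard normal distribution function. Throughout, $\sigma$ ranges over $[\sigma_-,\sigma_+]$. The locations $X=(x_1,\dots,x_N)$ are unrestricted.

### 2.2 Sparse likelihoods and their population limits

A *design* is a sequence of simple graphs $G=G_N$ on $[N]$, whose $m=m_N$ edges are the retained pairs. Let $\langle a_{nn'}\rangle_G$ be the average over the $2m$ ordered retained pairs, and let $\langle a_{nn'}\rangle_{\rm all}$ be the average over all $n\ne n'$. For a prior $\Pi_N$, the sBMDS posterior is proportional to $e^{-m\mathcal L_G}\,d\Pi_N$, where
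$$\mathcal L_G(X,\sigma)=\langle \ell_\sigma(\delta_{nn'},d_{nn'})\rangle_G .$$
B-sBMDS retains the pairs with $|n-n'|\le B$, and L-sBMDS retains those with $\min(n,n')\le L$. We write $(\tilde X,\tilde\sigma)$ for a posterior draw. Probabilities refer jointly to the data and the draw, and "a.a.s." means with probability tending to one.

**Assumption 1.**

1. The objects have i.i.d. features $\xi_n\sim\mu$ in a standard Borel space, and $\delta_{nn'}=h(\xi_n,\xi_{n'},U_{nn'})\ge0$. Here $h$ is symmetric in its first two arguments, the $U_{nn'}=U_{n'n}$ are i.i.d. and independent of the features, and $\mathbb E\delta_{12}^2<\infty$. We call this mechanism the *population*.
2. The design is non-random and $m/N\to\infty$.
3. The prior is *admissible*: for all $A,r>0$, uniformly over $X\in[0,A]^{ND}$ and $\sigma$,
$$\Pi_N\{(X',\sigma'):\ \max_n\|x_n'-x_n\|\le r,\ |\sigma'-\sigma|\le r\}\ge e^{-o(m)}.$$

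Assumption 1 is in force throughout. Independent $N(0,I_D)$ priors on the locations, with a fully supported prior on $\sigma$, give mass $e^{-O(N)}$ and so are admissible.

A population is *Euclidean* if $\xi_n\in\mathbb R^{D_0}$ for some $D_0$ and $\delta_{nn'}\sim N_{(0,\infty)}(\|\xi_n-\xi_{n'}\|,\sigma_0^2)$. For such a population, the likelihood can be wrong only because $D_0>D$.

A *rule* $\kappa$ is a Markov kernel from features to $\mathbb R^D$, that is, a possibly randomized map, as in Murray and Pickarski (2024). Draw $x\sim\kappa(\xi_1)$ and $x'\sim\kappa'(\xi_2)$ independently, and put $R_\sigma(\kappa,\kappa')=\mathbb E\,\ell_\sigma(\delta_{12},\|x-x'\|)$. Define
$$R^*=\inf_{\sigma,\kappa}R_\sigma(\kappa,\kappa),\qquad R_G=\inf_{\sigma,\kappa_1,\dots,\kappa_N}\langle R_\sigma(\kappa_n,\kappa_{n'})\rangle_G,\qquad \omega_G=R^*-R_G\ge0 .$$
The *optimism* $\omega_G$ is the fit gained by letting the rule depend on an object's index, although the index says nothing about the object.

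**Definition 1.** A population is *identifiable*, with *best map* $f$, if $R_{\sigma_j}(\kappa_j,\kappa_j)\to R^*$ implies that $\|x-x'\|-\|f(\xi_1)-f(\xi_2)\|\to0$ in probability when $x,x'$ are drawn using $\kappa_j$.

This is the usual requirement of a well-separated optimum, stated in terms of distances to remove rigid motions. For an identifiable population, set
$$d^*_{nn'}=\|f(\xi_n)-f(\xi_{n'})\|,\qquad \varphi_{nn'}=\min(1,|d_{nn'}-d^*_{nn'}|).$$
We measure a posterior draw by $\mathrm{Err}_G=\langle\varphi_{nn'}\rangle_G$ and $\mathrm{Err}_{\rm all}=\langle\varphi_{nn'}\rangle_{\rm all}$.

### 2.3 Posterior consistency

The *quotient* of $G$ by a coloring $\chi:[N]\to[q]$ is the matrix $Q_{ab}=\langle \mathbf 1\{\chi_n=a,\chi_{n'}=b\}\rangle_G$. Such a matrix is *completely positive* if it is a convex combination of matrices $pp^\top$ with $p$ a probability vector (Berman and Shaked-Monderer, 2003). Equivalently, the colors at the two ends of a random edge have the law of a conditionally i.i.d. pair.

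**Definition 2.** A design is *asymptotically completely positive* (ACP) if, for every $q$, every subsequential limit of its quotients by $q$-colorings is completely positive.

Completely positive matrices are positive semidefinite. By rounding to finitely many values, an ACP design therefore satisfies
$$\liminf_{N}\ \min_{g\in[-1,1]^N}\langle g_ng_{n'}\rangle_G\ge0. \tag{1}$$

**Remark 1.** L-sBMDS is not ACP when $L\le(1-\epsilon)N$. Give landmarks color 1 and all other objects color 2. Then $Q_{22}=0$ and $Q_{12}\ge\epsilon/2$, so no limit is positive semidefinite.

**Remark 2.** B-sBMDS is not ACP when $B\le(1-\epsilon)N$. Let $r=\lfloor\min(B,N-B)/4\rfloor$. Put $g=1$ on $[1,r]\cup[B+r+1,B+2r]$ and $g=-1$ on $[2r+1,3r]$. The retained ordered pairs contribute $3r(r-1)-4r^2\le-r^2$. Repeat this pattern with period $3B$ as often as it fits, and put $g=0$ elsewhere. There are at least $N/(6B)$ copies and no edges between them. Hence $\langle g_ng_{n'}\rangle_G\le-r^2/(12B^2)$, which violates (1).

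**Remark 3.** The complete graph is ACP. So is any regular design whose nontrivial eigenvalues are negligible relative to its degree, since its quotients are $pp^\top+o(1)$. *Tapered* bands, which retain each pair independently with probability $(1-|n-n'|/B)_+$, are almost surely ACP when $B\to\infty$ and $B\le N$. Indeed, these probabilities are the off-diagonal entries of $B^{-1}\sum_I\mathbf 1_I\mathbf 1_I^\top$, summed over integer windows of length $B$ intersected with $[N]$. Hoeffding's inequality controls the fluctuations for all $q^N$ colorings at once.

**Remark 4.** ACP is strictly stronger than (1). Arrange five equal groups in a cycle. Keep all pairs within groups and a random 60% of the pairs between adjacent groups. With $\mathbf A$ the adjacency matrix of the 5-cycle, $I+0.6\mathbf A$ is positive definite, so (1) holds. However, the Horn matrix $\mathbf 1\mathbf 1^\top-2\mathbf A$ has a nonnegative quadratic form on nonnegative vectors, and its inner product with $I+0.6\mathbf A$ is $-1$.

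**Theorem 1.** *Under Assumption 1, for every $D\ge1$, the following are equivalent.*

1. *The design is ACP.*
2. *For every population, $\omega_G\to0$.*
3. *For every identifiable population and every admissible prior, $\mathrm{Err}_G\to0$ in probability.*

*If they fail, there are a finitely supported identifiable Euclidean population, a constant $c>0$ and a subsequence along which $\mathrm{Err}_G\ge c$ a.a.s., under every admissible prior.*

*Proof.* See Appendix A. ∎

Applied to the complete graph, Theorem 1 shows that the best map is the limit of full BMDS. To recover the discarded pairs as well, the design must be well connected. Call it *balanced* if its maximum degree is $O(m/N)$. It has a *sparse cut* if, along some subsequence, there are sets $W\subset[N]$ with $|W|/N$ bounded away from 0 and 1 and with $o(m)$ edges leaving $W$.

**Theorem 2.** *Under Assumption 1, let the design be balanced. Then $\mathrm{Err}_{\rm all}\to0$ in probability for every identifiable population and every admissible prior if and only if the design is ACP and has no sparse cut.*

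**Corollary 1.** *Fix $D\ge1$ and $\epsilon>0$, and let $B\to\infty$ with $B\le(1-\epsilon)N$. There is an identifiable Euclidean population on which, under every admissible prior, neither $\mathrm{Err}_G$ nor $\mathrm{Err}_{\rm all}$ tends to zero in probability for B-sBMDS. The same statement holds for L-sBMDS with $L\to\infty$ and $L\le(1-\epsilon)N$.*

*Proofs.* See Appendix B. ∎

Thus a banded design that keeps 99% of the matrix can be inconsistent. In contrast, the regular designs of Remark 3 are consistent however slowly their degree grows.

## 3 Results

### 3.1 Bands versus landmarks

Let $\omega_{\max}=R^*-\inf_{\sigma,\kappa,\kappa'}R_\sigma(\kappa,\kappa')$. Every design satisfies $\omega_G\le\omega_{\max}$. The next result shows that optimism is attained by the posterior, and it gives a precise sense in which bands are the more robust choice.

**Theorem 3.** *Under Assumption 1, let $B,L\to\infty$ with $B,L=o(N)$. The following hold for every population, identifiable or not.*

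1. *For L-sBMDS and for every balanced design, including B-sBMDS and full BMDS,*
$$\mathcal L_G(\tilde X,\tilde\sigma)=R^*-\omega_G+o_p(1).$$
2. *For L-sBMDS, $\omega_G\to\omega_{\max}$.*
3. *For B-sBMDS, $\limsup_N\omega_G\le\omega_{\max}/2$.*

*Proof.* See Appendix C. ∎

### 3.2 High-dimensional Gaussian data

Positive optimism does not require a contrived population. It occurs for the Gaussian family used in the dimension experiment of Sheth et al. (2024), once $D_0$ is large. Define the *relative stress* of a draw as $\langle(\delta_{nn'}-d_{nn'})^2\rangle_G/(2D_0)$.

**Theorem 4.** *In the setting of Theorem 3, take the Euclidean population with $\mu=N(0,I_{D_0})$.*

1. *For each $D$ and all sufficiently large $D_0$, both sparse methods have $\liminf_N\omega_G>0$.*
2. *For each $c<1/2$ there are $D$ and $D_0$ for which B-sBMDS has $\liminf_N\omega_G>c\,\omega_{\max}$.*
3. *Let $D=2$ and $\epsilon>0$. For all sufficiently large $D_0$, the following hold a.a.s.*

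| Method | Relative stress of a posterior draw |
|---|---|
| Full BMDS | within $\epsilon$ of $1-\pi^2/12\approx0.178$ |
| B-sBMDS | at most $0.129$ |
| L-sBMDS | at most $\epsilon$ |

*Proof.* See Appendix C. ∎

L-sBMDS therefore reports that a high-dimensional Gaussian cloud fits almost perfectly in the plane. It achieves this by placing nearly all objects close to a circle centered at a landmark.

### 3.3 The number of diagonals

One can keep the cost and storage pattern of B-sBMDS while changing which diagonals are used. For $\mathcal B\subset\{1,\dots,\lfloor(N-1)/2\rfloor\}$ of size $B$, the *cyclic design* retains the pairs with $n-n'\in\pm\mathcal B\pmod N$.

**Theorem 5.** *Under Assumption 1, let $B\to\infty$ with $B<N/2$. The sets $\mathcal B$ can be chosen so that $\mathrm{Err}_{\rm all}\to0$ in probability, for every identifiable population and every admissible prior, if and only if $B/\log N\to\infty$. In that case uniformly random sets work almost surely.*

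*Proof.* See Appendix D. ∎

## 4 Discussion

Under misspecification, the arrangement of the retained pairs matters even when their number is a fixed fraction of the total. Our results favor random diagonals or other quasirandom designs over contiguous bands and landmarks. They also show that the fit on retained pairs can understate the true misfit, which is relevant when that fit is used to select $D$.

The theorems are asymptotic. They give no rates and concern where the posterior concentrates, rather than the coverage of credible sets. Our counterexamples may need large $D_0$, so they do not contradict good performance at modest $D_0$. In Theorem 2, complete positivity is necessary under each admissible prior, but our proof that sparse cuts must be absent uses an unfavorable one. For a particular prior, weaker connectivity, and fewer diagonals than in Theorem 5, may suffice. We do not treat designs chosen after inspecting the data.

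## Appendix A. Proof of Theorem 1

Constants $C$ may change from line to line, and all lemmas apply along subsequences. Uniformly in its arguments,
$$\ell_\sigma(\delta,d)=(\delta-d)^2/(2\sigma^2)+O(1). \tag{2}$$
On bounded ranges of $d$, the loss and its derivatives in $d$ and $\sigma$ are bounded by $C(1+\delta^2)$.

We repeatedly use the following law of large numbers (LLN). If variables $Y_{nn'}$ are uniformly integrable, and those on disjoint edges are independent, then $\langle Y_{nn'}-\mathbb EY_{nn'}\rangle_G\to0$ in $L^1$. This follows from truncation and a variance bound, since each edge meets at most $2N=o(m)$ edges.

For $\lambda\in[0,1]$, define the tilted loss $\ell^\lambda=\ell-\lambda\varphi$, and let $\mathcal L^\lambda_G$, $R^\lambda_\sigma$ and $R^*_\lambda$ be the corresponding quantities. If the population is not identifiable, we use only $\lambda=0$.

### A.1 Reduction to Finitely Many Locations

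**Lemma 1.** *For each $A>0$ there is a random map $F:\mathbb R^D\to[0,A]^D$ such that, for any $x,x'$, replacing them by $F(x),F(x')$ increases $\ell_\sigma^\lambda$ by at most $e_A(\delta)$ in expectation. Here $\mathbb Ee_A(\delta_{12})\to0$ as $A\to\infty$.*

*Proof.* Let $u$ be uniform on $[0,A]^D$, and put $F(x)_k=\operatorname{dist}(x_k+u_k,2A\mathbb Z)$. The new distance $d'$ is at most the old distance $d$. The two differ only if a fold separates the points, which has probability at most $\sqrt D\,d/A$.

Let $b=2\delta+2\sigma_+^2$. Since $\Phi$ is increasing and $\varphi$ is 1-Lipschitz, the loss increases by at most $(d-d')(b-d)/(2\sigma^2)$. This is nonpositive when $d\ge b$. We may therefore take $e_A=b^2\sigma_-^{-2}\min(1,\sqrt D\,b/A)$ and apply dominated convergence. ∎

**Lemma 2.** *Fix $\lambda$ and $\epsilon>0$. There are finite sets $\mathcal Z\subset\mathbb R^D$ and $\Sigma\subset[\sigma_-,\sigma_+]$, and a partition of the feature space into cells $s\in[T]$ of masses $\mu_s>0$, with the following property. Let $t_n$ be the cell of $\xi_n$, and put*
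$$c_\sigma(s,z;s',z')=\mathbb E[\ell^\lambda_\sigma(\delta_{12},\|z-z'\|)\mid t_1=s,t_2=s'],\qquad \mathcal M_\sigma=\min_{z\in\mathcal Z^N}\langle c_\sigma(t_n,z_n;t_{n'},z_{n'})\rangle_G .$$
*Then $\inf\mathcal L_G^\lambda\ge\min_{\sigma\in\Sigma}\mathcal M_\sigma-\epsilon$ a.a.s.*

*Proof.* By Lemma 1, every configuration can be folded into $[0,A]^D$ at cost at most $\langle e_A(\delta_{nn'})\rangle_G$. Round the locations and $\sigma$ to fine grids $\mathcal Z$ and $\Sigma$. By the LLN, we can make the total cost less than $\epsilon/3$ a.a.s., simultaneously for all configurations.

Let $Y_{nn'}$ be the finite vector of losses indexed by $(z,z',\sigma)$. Let $Y^K_{nn'}$ be its truncation to $[-K,K]$, and put $\bar Y^K_{nn'}=\mathbb E[Y^K_{nn'}\mid\xi_n,\xi_{n'}]$. Choose $K$ and then the partition so that
$$\mathbb E\|Y_{12}-Y^K_{12}\|_\infty+\mathbb E\big\|\bar Y^K_{12}-\mathbb E[Y_{12}\mid t_1,t_2]\big\|_\infty<\epsilon/3 .$$
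The LLN controls the edge averages of these two norms.

Given the features, the vectors $Y^K-\bar Y^K$ are centered and independent across edges. For a fixed grid configuration, the corresponding average exceeds $\epsilon/3$ in absolute value with probability at most $2e^{-m\epsilon^2/(18K^2)}$. There are only $|\Sigma||\mathcal Z|^N=e^{o(m)}$ grid configurations. ∎

A probability vector $p$ on $[T]\times\mathcal Z$ with first marginal $(\mu_s)$ defines a rule $\kappa_p$, which draws from $p(\cdot\mid s)$ on cell $s$. For two such vectors,
$$p^\top c_\sigma p'=R^\lambda_\sigma(\kappa_p,\kappa_{p'}). \tag{3}$$

### A.2 Bounds on the Posterior Loss

**Lemma 3.** *For every design, $\mathcal L_G(\tilde X,\tilde\sigma)\le R_G+o_p(1)$.*

*Proof.* Fix $\epsilon>0$. By Lemma 1, some $\sigma$ and some rules $\kappa_n$ supported in $[0,A]^D$ attain $R_G$ within $\epsilon$, with $A$ independent of $N$. Draw $x_n\sim\kappa_n(\xi_n)$ independently. By the LLN, $\mathcal L_G(X,\sigma)\le R_G+2\epsilon$ a.a.s.

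The derivative bounds then give $\mathcal L_G\le R_G+3\epsilon$ on a neighborhood of fixed radius, a.a.s. By admissibility, the normalizing constant of the posterior is at least $e^{-m(R_G+4\epsilon)}$. The posterior mass of $\{\mathcal L_G>R_G+5\epsilon\}$ is thus at most $e^{-m\epsilon}$. ∎

**Lemma 4.** *For an ACP design, $\inf\mathcal L^\lambda_G\ge R^*_\lambda-o_p(1)$.*

*Proof.* By Lemma 2, it suffices to bound each $\mathcal M_\sigma$. By the LLN, the quotient by $(t_n)$ converges in probability to $(\mu_s\mu_{s'})$. By the subsequence criterion, we may assume that it converges almost surely, and we fix such a realization.

Color $n$ by $(t_n,z_n)$, where $z$ attains $\mathcal M_\sigma$. Every subsequential limit of these quotients has the form $\sum_jw_jp_jp_j^\top$ with $w_j>0$. Let $p_j(s)$ denote the first marginal of $p_j$. Then
$$\sum_jw_jp_j(s)=\mu_s,\qquad\sum_jw_jp_j(s)^2=\mu_s^2 .$$
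The variance of $p_j(s)$ under $w$ is zero, so every $p_j$ has first marginal $(\mu_s)$. By (3), the limit of $\mathcal M_\sigma$ along this subsequence is $\sum_jw_jR^\lambda_\sigma(\kappa_{p_j},\kappa_{p_j})\ge R^*_\lambda$. ∎

**Lemma 5.** *If the population is identifiable and $\omega_G\ge\gamma>0$, then $\mathrm{Err}_G\ge c$ a.a.s. for some $c>0$ that does not depend on the prior.*

*Proof.* By (2) and Fatou's lemma, $\mathbb E(d_{12}^*)^2<\infty$. Put $Y=C(1+\delta^2+(d^*)^2)$. Then
$$\ell_\sigma(\delta,d)\ge\ell_\sigma(\delta,d^*)-Y\varphi .$$
This follows by differentiation when $|d-d^*|\le1$, and from (2) otherwise.

The function $\sigma\mapsto\ell_\sigma(\delta,d^*)$ is $Y$-Lipschitz, so its LLN is uniform in $\sigma$. Its mean is at least $R^*$. Lemma 3 now gives, for each $K$,
$$R^*-\gamma\ge R^*-K\,\mathrm{Err}_G-\mathbb E[Y\mathbf 1\{Y>K\}]-o_p(1).$$
Choose $K$ so that the expectation is at most $\gamma/2$. ∎

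### A.3 A Euclidean Population for Each Obstruction

For a finitely supported law $\mu_0$ on a Euclidean space and maps $f,f'$ into $\mathbb R^D$, define the stress
$$S(f,f')=\mathbb E\big(\|\xi_1-\xi_2\|-\|f(\xi_1)-f'(\xi_2)\|\big)^2,\qquad S^*=\min_fS(f,f).$$
We encode signs as reflections in a hyperplane. Binary choices of this kind go back to the hardness proofs of Saxe (1979).

**Lemma 6.** *Let $Q$ be a symmetric nonnegative $q\times q$ matrix with total sum one that is not completely positive. There are a finitely supported $\mu_0$ and maps $f_1,\dots,f_q$ with $\sum_{a,b}Q_{ab}S(f_a,f_b)<S^*$.*

*Proof.* *Step 1: a quadratic form on a cube.* Separate $Q$ from the compact convex hull of the matrices $pp^\top$, and subtract a multiple of $\mathbf 1\mathbf 1^\top$ from the separating matrix. This gives a symmetric $\mathbf C$ with $p^\top\mathbf Cp\ge0$ for all $p\ge0$ and $\sum Q_{ab}\mathbf C_{ab}=-\gamma<0$.

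For $u=(u_0,\dots,u_q)$, let $p(u)_a=(u_0-u_a)/2$ for $a\in[q]$. Define a symmetric matrix $H$ by
$$u^\top Hu'=p(u)^\top\mathbf C\,p(u')-Ku_0u_0' .$$
Suppose $u\in[-1,1]^{q+1}$ and $u_0\ge0$. Then $p(u)$ is within $(1-u_0)/2$, in each coordinate, of a bounded nonnegative vector. For large $K$, it follows that $p(u)^\top\mathbf Cp(u)\ge-K(1-u_0)\ge-K(1-u_0^2)$. Since the form is even,
$$u^\top Hu\ge-K\quad\text{on }[-1,1]^{q+1}. \tag{4}$$
For $a\in[q]$, let $u^a$ equal $-1$ in coordinate $a$ and $1$ elsewhere. Then $p(u^a)$ is the $a$th unit vector, so
$$\textstyle\sum_{a,b}Q_{ab}(u^a)^\top Hu^b=-K-\gamma. \tag{5}$$

*Step 2: the points.* For $0\le a,b\le q$, put $r_a=4^a$ and
$$\rho_{ab}=(r_a\vee r_b)+\frac{\epsilon H_{ab}}{2(r_a\wedge r_b)},\qquad\Gamma_{ab}=\frac{r_a^2+r_b^2-\rho_{ab}^2}{2r_ar_b}.$$
At $\epsilon=0$ we have $\Gamma_{ab}=\frac12 4^{-|a-b|}$, which is strictly diagonally dominant. Fix $\epsilon>0$ so small that $\Gamma$ is positive definite, $\Gamma_{aa}<1$ and $\rho_{ab}>0$.

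Take vectors $v_a$ with Gram matrix $\Gamma$, and further orthonormal vectors $w_{aj}$, $j\in[k]$, orthogonal to them. Define the *satellites*
$$\xi_{aj}=r_a\big(v_a+\sqrt{1-\Gamma_{aa}}\,w_{aj}\big).$$
Then $\|\xi_{aj}\|=r_a$, and distinct satellites in groups $a,b$ are at distance $\rho_{ab}$. Add $D$ *anchors* $0,e_1,\dots,e_{D-1}$, where the $e_i$ are orthonormal and orthogonal to all satellites. Let $\mu_0$ spread mass $1-\eta$ evenly over the anchors and mass $\eta$ evenly over the satellites.

*Step 3: maps that fit the anchors exactly.* Suppose a map into $\mathbb R^D$ preserves every distance involving an anchor. After a rigid motion, it sends the anchors to $0,e_1,\dots,e_{D-1}$ and each $\xi_{aj}$ to $\varsigma_{aj}r_ae_D$, for signs $\varsigma_{aj}$. Conversely, every choice of signs gives such a map $f_\varsigma$.

For two signs $\varsigma,\varsigma'$, we have $|r_a\varsigma-r_b\varsigma'|=(r_a\vee r_b)-(r_a\wedge r_b)\varsigma\varsigma'$. The squared residual of two distinct satellites is therefore $\epsilon H_{ab}\varsigma\varsigma'$ plus a term depending only on $a,b$. Put $u_a=k^{-1}\sum_j\varsigma_{aj}$ and $\epsilon'=\epsilon/(q+1)^2$. Then
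$$S(f_\varsigma,f_{\varsigma'})=\eta^2\{c_0+\epsilon'u^\top Hu'+O(1/k)\}. \tag{6}$$
The error comes from pairing a satellite with itself. Neither $c_0$ nor the implied constant depends on $k$, $\eta$ or the signs.

*Step 4: comparison.* By (6), $S^*=O(\eta^2)$. Every pair involving an anchor has weight at least a constant times $\eta$, so its residual under a minimizer is $O(\sqrt\eta)$. As $\eta\to0$ with $k$ fixed, minimizers therefore converge, along subsequences and up to rigid motions, to maps $f_\varsigma$. Keeping only the satellite pairs and using (4),
$$\liminf_{\eta\to0}S^*/\eta^2\ge c_0-\epsilon'K-O(1/k).$$
Let $f_a$ give sign $-1$ to group $a$ and $+1$ to all other groups. By (5) and (6),
$$\textstyle\sum_{a,b}Q_{ab}S(f_a,f_b)/\eta^2=c_0-\epsilon'(K+\gamma)+O(1/k).$$
Choose $k$ large and then $\eta$ small. ∎

**Lemma 7.** *Suppose $\mu_0$ is finitely supported and $S^*>0$. For each large $\Lambda$, one can dilate $\mu_0$ by $\Lambda$ and move each support point by at most 1, possibly in a larger space, so that the resulting Euclidean population is identifiable. Identifying the two supports, for fixed maps $g,g'$ we have*
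$$2\sigma_+^2R^*=\Lambda^2S^*+O(\Lambda),\qquad 2\sigma_+^2R_{\sigma_+}(\Lambda g,\Lambda g')=\Lambda^2S(g,g')+O(\Lambda).$$
*The best map $f$ satisfies $S(f/\Lambda,f/\Lambda)=S^*+O(1/\Lambda)$.*

*Proof.* Given a rule $\kappa$, form a random map by drawing one location independently for each support point. This preserves the expected loss between distinct support points, and it makes the fitted distance from a point to itself zero. In particular, no rule has stress below $S^*$.

For every allowed perturbation, $\delta_{12}$ is within a constant in $L^2$ of $\Lambda$ times the original distance. Minkowski's inequality and (2) give the two displayed estimates. Minkowski's inequality also shows that every rule has $\mathbb E(\delta-d)^2>\sigma_+^2$ when $\Lambda$ is large. Hence $R_\sigma(\kappa,\kappa)$, when finite, is strictly decreasing in $\sigma$, and every minimizer has $\sigma=\sigma_+$.

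Let $\bar\delta_\sigma(d)$ be the mean of $N_{(0,\infty)}(d,\sigma^2)$. Its derivative in $d$ is the variance divided by $\sigma^2$, which is positive. Also $\partial_d\ell_\sigma=(\bar\delta_\sigma(d)-\delta)/\sigma^2$. Two objects at the same support point have mean dissimilarity $\bar\delta_{\sigma_0}(0)\le\bar\delta_{\sigma_+}(0)$, so their expected loss at $\sigma_+$ is strictly increasing in $d$. The random-map construction then shows that every minimizing rule is a map; compare Murray and Pickarski (2024).

Write $a_{ss'}$ for the mean dissimilarity between distinct support points. Up to a term not involving $f$,
$$R_{\sigma_+}(f,f)=\Psi(f)-\sigma_+^{-2}\sum_{s\ne s'}\mu_s\mu_{s'}a_{ss'}\|f(s)-f(s')\|,$$
where $\Psi$ does not depend on $a$ and grows quadratically in the distances. The minimum over $f$ is a finite concave function of $(a_{ss'})_{s<s'}$, so it is differentiable almost everywhere. Each minimizer supplies a supergradient, and this supergradient determines its distances. At points of differentiability, all minimizers thus have the same distance matrix.

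The distance matrices of affinely independent configurations form an open set, and any configuration can be made affinely independent by an arbitrarily small move in a larger space. Since $\bar\delta_{\sigma_0}$ is a diffeomorphism onto its image, some allowed perturbation gives a point of differentiability. Fix it.

Finally, any minimizing sequence of rules has bounded second moments after centering. Its weak limit points are minimizers, because the loss is continuous and bounded below. All of them are maps with the same distance matrix, which proves identifiability. The last claim follows from $R_{\sigma_+}(f,f)=R^*$ and Minkowski's inequality. ∎

### A.4 Completing the Proof

Suppose the design is ACP. Lemmas 3 and 4 with $\lambda=0$ give $\omega_G\to0$.

Now let the population be identifiable, and fix $\epsilon>0$. There is $\lambda\in(0,1]$ such that $R_\sigma(\kappa,\kappa)\le R^*+\lambda$ implies $\mathbb E\varphi\le\epsilon$. Since $\varphi\le1$, it follows that $R^*_\lambda\ge R^*-\lambda\epsilon$. By Lemmas 3 and 4,
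$$\lambda\,\mathrm{Err}_G=\mathcal L_G(\tilde X,\tilde\sigma)-\mathcal L^\lambda_G(\tilde X,\tilde\sigma)\le\lambda\epsilon+o_p(1).$$
Thus statement 1 implies statements 2 and 3.

Conversely, suppose the quotients by some colorings $\chi$ converge along a subsequence to a matrix $Q$ that is not completely positive. Apply Lemmas 6 and 7, and use the rules $\kappa_n=\Lambda f_{\chi_n}$. For large $\Lambda$, this shows that $\liminf\omega_G>0$ along the subsequence. Lemma 5 gives the final assertion of the theorem, so statements 2 and 3 both fail. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### B.1 Decoupling

The next lemma uses the random conditioning argument of Montanari (2008); see also Brandão and Harrow (2016).

**Lemma 8.** *Let the design be balanced. Let $t_n$ be i.i.d. with law $(\mu_s)$, and let $z_n$ be arbitrary random variables, both taking values in fixed finite sets. Put $Z_n=(t_n,z_n)$. There are random probability vectors $p_n$, each with first marginal $(\mu_s)$, such that for every fixed matrix $c$,*
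$$\mathbb E\langle c(Z_n,Z_{n'})\rangle=\mathbb E\langle p_n^\top c\,p_{n'}\rangle+o(1)$$
*for both $\langle\cdot\rangle_G$ and $\langle\cdot\rangle_{\rm all}$.*

*Proof.* Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Let $V$ contain each index with probability $u$, independently of everything else. Differentiating in $u$ gives
$$-\frac{d}{du}\sum_n\mathbb E_V\mathsf H(Z_n\mid Z_{V\setminus\{n\}})=\sum_{n\ne n'}\mathbb E_V\mathsf I(Z_n;Z_{n'}\mid Z_{V\setminus\{n,n'\}}).$$
The sum of entropies lies in $[0,CN]$. Hence, for some $u\le u_0=\sqrt{N/m}$, the right side is at most $CN/u_0$.

Fix this $u$ and let $Y=(V,Z_V)$. Given $Y$, the mutual information of a pair vanishes if either index is in $V$. So both averages of $\mathsf I(Z_n;Z_{n'}\mid Y)$ are at most $CN/(mu_0)=Cu_0$. Since the $t_n$ are independent,
$$\sum_n\mathsf I(t_n;Y)\le \mathsf I(t_1,\dots,t_N;Y)\le\mathsf H(Z_V\mid V)\le Cu_0N .$$
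By balance, the degree-weighted average of $\mathsf I(t_n;Y)$ is also $O(u_0)$.

Pinsker's inequality now shows that, on average and given $Y$, the pair $(Z_n,Z_{n'})$ is within $o(1)$ in total variation of being independent, and the law of $t_n$ is within $o(1)$ of $(\mu_s)$. Take $p_n(s,z)=\mu_s\,\mathbb P(z_n=z\mid t_n=s,Y)$, using any fixed law when the conditioning event is null. ∎

### B.2 From Retained Pairs to All Pairs

If there is no sparse cut, then for each $\alpha>0$ there is $K_\alpha$ such that, for all large $N$ and all $g\in[0,1]^N$,
$$\langle g_n(1-g_{n'})\rangle_{\rm all}\le\alpha+K_\alpha\langle g_n(1-g_{n'})\rangle_G. \tag{7}$$
For indicator functions this restates the definition. The general case follows by independent random rounding.

**Lemma 9.** *For a balanced design, $\mathrm{Err}_{\rm all}\to0$ in probability implies $\mathrm{Err}_G\to0$ in probability. The converse holds if there is no sparse cut.*

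*Proof.* Fix $\epsilon>0$. Partition the feature space into a cell $0$ of mass at most $\epsilon$ and cells $1,\dots,T$ of positive mass, each having an image under $f$ of diameter at most $\epsilon$. Let $t_n$ be the cell of $\xi_n$. We claim that, under either hypothesis, for each $s\ge1$,
$$\mathbb E\big\langle\mathbf 1\{t_n=t_{n'}=s\}\min(1,d_{nn'})\big\rangle_{\rm all}\le\beta\mu_s^2+o(1), \tag{8}$$
where $\beta=\beta(\epsilon)\to0$ as $\epsilon\to0$.

Within such a cell, $\min(1,d)\le\varphi+\epsilon$. So if $\mathrm{Err}_{\rm all}\to0$, then (8) holds with $\beta=\epsilon$. If $\mathrm{Err}_G\to0$, the same bound holds for the average over $G$, and we transfer it as follows.

Color the cubes of a randomly shifted unit grid in $\mathbb R^D$ with independent fair bits. Two points at distance $d$ receive the ordered colors $(1,0)$ with probability between $\min(1,d)/(4\sqrt D)$ and $\sqrt D\min(1,d)/4$. Let $z_n$ be the color of $\tilde x_n$. Apply Lemma 8 and put $g_n=p_n(s,1)/\mu_s$. For both averages,
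$$\mathbb E\langle\mathbf 1\{Z_n=(s,1),Z_{n'}=(s,0)\}\rangle=\mu_s^2\,\mathbb E\langle g_n(1-g_{n'})\rangle+o(1).$$
Then (7) gives (8) with $\beta=\inf_\alpha(4\sqrt D\,\alpha+DK_\alpha\epsilon)$. This proves the claim.

For $s\ge1$, choose $y_s$ among the locations of objects in cell $s$ to minimize $\sum_{n:t_n=s}\min(1,\|\tilde x_n-y_s\|)$. Put $b_n=\min(1,\|\tilde x_n-y_{t_n}\|)$, with $b_n=1$ when $t_n=0$. A minimum is at most an average, so (8) gives $\mathbb E\,N^{-1}\sum_nb_n\le\beta+\epsilon+o(1)$.

Replace each location by $y_{t_n}$ and each feature by a fixed representative of its cell. This produces a random array $\psi_{ss'}\in[0,1]$ with
$$|\varphi_{nn'}-\psi_{t_nt_{n'}}|\le b_n+b_{n'}+2\epsilon .$$
By the LLN for the cell quotients, the two averages of $\psi_{t_nt_{n'}}$ differ by $o_p(1)$, uniformly in $\psi$. Balance then gives $\mathbb E|\mathrm{Err}_G-\mathrm{Err}_{\rm all}|\le C(\beta+\epsilon)+o(1)$. Let $\epsilon\to0$. ∎

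### B.3 Completing the Proofs

*Proof of Theorem 2.* Theorem 1 and Lemma 9 give sufficiency, and also the necessity of ACP.

Suppose now that the design is ACP and has a sparse cut $W$, and work along the corresponding subsequence. Take the Euclidean population supported at one point. Its expected loss is continuous, coercive in $d$, and uniquely minimized at $(d,\sigma)=(0,\sigma_0)$. It is therefore identifiable, with $f=0$.

Let $X^0$ put $W$ at $e_1$ and all other objects at $0$. By the LLN and Lemma 4, $\mathcal L_G(X^0,\sigma_0)-\inf\mathcal L_G=o_p(1)$. Choose $\gamma_N\to0$ with $m\gamma_N\to\infty$ so that this difference is at most $\gamma_N$ a.a.s.

Give weight $e^{-2m\gamma_N}$ to any admissible prior and the remaining weight to the point $(X^0,\sigma_0)$. This prior is admissible, and the posterior odds against the point are at most $2e^{-m\gamma_N}$ a.a.s. Hence $\mathrm{Err}_{\rm all}$ stays bounded away from zero. ∎

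*Proof of Corollary 1.* Neither design is ACP, by Remarks 1 and 2. Bands are balanced, and so are landmarks along any subsequence on which $L/N$ is bounded below. Theorem 1 and Lemma 9 settle these cases.

It remains to treat $L=o(N)$. Apply Lemmas 6 and 7 to the matrix with $Q_{12}=Q_{21}=1/2$ and zero diagonal. As in Section A.4, $\mathrm{Err}_G$ stays bounded away from zero.

Let $\nu$ and $\nu'$ be the empirical laws of $(\xi_n,\tilde x_n/\Lambda)$ over the landmarks and over the other objects. Extend $S$ bilinearly to such laws. By Lemma 3, (2) and Minkowski's inequality, there is $\gamma>0$ such that, for all large $\Lambda$, $S(\nu,\nu')\le S^*-\gamma$ a.a.s. The triangle inequality then gives $S(\nu,\nu)\le C$, with $C$ independent of $\Lambda$.

Suppose $\mathrm{Err}_{\rm all}\to0$. The support is finite, so all but $o_p(N)$ objects lie within $o_p(1)$ of a center for their support point. The distances between these centers are within $o_p(1)$ of those of the best map. Remove the exceptional objects from $\nu'$. Since the integrand is nonnegative, this raises $S(\nu,\nu')$ by at most $o_p(1)$. By Lemma 7, we now have $S(\nu',\nu')\le S^*+O(1/\Lambda)+o_p(1)$.

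For fixed $w\in(0,1)$, the first marginal of $w\nu+(1-w)\nu'$ tends to $\mu_0$, so its stress is at least $S^*-o_p(1)$. Expanding this stress gives
$$2w(1-w)\gamma\le Cw^2+O(1/\Lambda).$$
This is false if we choose $w$ small and then $\Lambda$ large. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 General Populations

*Proof of Theorem 3.* Lemma 3 gives the upper bound in statement 1. For the lower bound, use Lemma 2 with $\lambda=0$.

For a balanced design, apply Lemma 8 to a minimizer of $\mathcal M_\sigma$. By (3), $\mathbb E\mathcal M_\sigma\ge R_G-o(1)$. Changing $t_n$ changes $\mathcal M_\sigma$ by at most $C\deg(n)/m$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal M_\sigma\le CN/m\to0$, so $\mathcal M_\sigma\ge R_G-o_p(1)$.

For landmarks, all but $o(m)$ edges join a landmark to a non-landmark. The quotient by $(t_n,z_n)$ is therefore $\frac12(pp'^\top+p'p^\top)+o(1)$, where $p,p'$ are the empirical laws of the two groups. Their first marginals tend to $(\mu_s)$, so (3) gives $\mathcal M_\sigma\ge R^*-\omega_{\max}-o_p(1)$. Conversely, Lemma 1 supplies two boundedly supported rules that nearly attain $R^*-\omega_{\max}$. Assigning one to each group shows that $R_G\to R^*-\omega_{\max}$. This proves statements 1 and 2.

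For bands, take rules supported in a fixed cube that attain $R_G$ within $\epsilon$. Divide $[N]$ into consecutive blocks of size $B$, leaving a remainder smaller than $B$. These blocks are cliques and together contain $(\frac12+o(1))m$ edges.

Within a block, the average of $R_\sigma(\kappa_n,\kappa_{n'})$ is $R_\sigma(\bar\kappa,\bar\kappa)+O(1/B)\ge R^*-O(1/B)$, where $\bar\kappa$ is the block's average rule. Every other edge contributes at least $R^*-\omega_{\max}$. Hence $R_G+\epsilon\ge R^*-\omega_{\max}/2-o(1)$. ∎

### C.2 Gaussian Populations

*Proof of Theorem 4.* For laws on $\mathbb R^D$, define
$$s(\nu,\nu')=\iint(1-\|x-x'\|)^2\,d\nu\,d\nu',\qquad s_D=\min_\nu s(\nu,\nu),\qquad s_G=\inf_{\nu_1,\dots,\nu_N}\langle s(\nu_n,\nu_{n'})\rangle_G .$$
As $D_0\to\infty$, $\delta_{12}/\sqrt{2D_0}\to1$ in $L^2$. By (2) and Minkowski's inequality, uniformly in $G$,
$$\sigma_+^2R^*/D_0\to s_D,\qquad\sigma_+^2R_G/D_0-s_G\to0,\qquad\sigma_+^2\omega_{\max}/D_0\to s_D. \tag{9}$$
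The last limit holds because $s$ vanishes on two point masses at distance one.

Optimizing the scale of $\nu$ turns $s(\nu,\nu)$ into $1-(\mathbb Ed)^2/\mathbb Ed^2$. Buja et al. (1994) determine the law that maximizes $\mathbb E\|x-x'\|$ for i.i.d. vectors with a given second moment. It is uniform on an interval for $D=1$, the planar projection of the uniform law on a sphere in $\mathbb R^3$ for $D=2$, and uniform on a sphere for $D\ge3$. Let $\nu_*$ be its optimally scaled, centered version.

*Statement 1.* The law $\nu_*$ is symmetric and has no atoms. Choose an even function $v$ with values $\pm1$ and $\int v\,d\nu_*=0$. The signed measure $\tau=v\nu_*$ has zero mass and zero mean, so
$$s(\tau,\tau)=-2\iint\|x-x'\|\,d\tau\,d\tau>0$$
by strict positivity of energy distance (Székely and Rizzo, 2013).

Take $\nu_n=\nu_*+g_n\tau$ with $g_n=\cos(3\pi n/(2B))$. Over the band edges, $|n-n'|/B$ is asymptotically uniform on $[0,1]$. Thus $\langle g_n\rangle_G\to0$ and $\langle g_ng_{n'}\rangle_G\to-1/(3\pi)$. It follows that $\limsup_Ns_G\le s_D-s(\tau,\tau)/(3\pi)$. Now (9) proves the claim for bands, and Theorem 3 gives it for landmarks.

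*Statement 2.* Let $\zeta$ be the inner product of two independent uniform unit vectors in $\mathbb R^k$. Then $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1/k$ and $\mathbb E|\zeta|^3=O(k^{-3/2})$. Hence
$$a_k:=\mathbb E\sqrt{1-\zeta}=1-(1+o(1))/(8k).$$
It follows that $s_D=1-a_D^2\sim1/(4D)$. Also, the uniform law on the sphere of radius $1/\sqrt2$ in $\mathbb R^k$ has stress $2-2a_k\sim1/(4k)$.

Fix $q\ge2$, and place such spheres in $q$ orthogonal subspaces of dimension $k=\lfloor D/q\rfloor$. Assign them cyclically to consecutive runs of $\lceil B/(q-1)\rceil$ objects. Points on different spheres are at distance exactly one. A retained pair shares a sphere only if it lies in one run, and such pairs form a limiting fraction $1/(2(q-1))$ of the edges. Therefore
$$\limsup_{D\to\infty}\ \limsup_N\ s_G/s_D\le\frac{q}{2(q-1)} .$$
Choose $q$, then $D$, then $D_0$ large, and use (9).

*Statement 3.* For the planar projection of the unit sphere, $\mathbb Ed=\frac43\cdot\frac\pi4$ and $\mathbb Ed^2=\frac43$. Thus $s_2=1-\pi^2/12$.

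For bands, put $x_n=r(\cos(5n/B),\sin(5n/B))$. Then $\langle d\rangle_G\to\frac{4r}5(1-\cos\frac52)$ and $\langle d^2\rangle_G\to2r^2(1-\frac15\sin5)$. Optimizing $r$ gives
$$\limsup_Ns_G\le1-\frac{8(1-\cos\frac52)^2}{25-5\sin5}=0.1289\ldots<0.129 .$$
For landmarks, $s_G\to0$. The three upper bounds follow from Lemma 3, (2) and (9). The lower bound for full BMDS follows by applying Lemma 4 at $(\tilde X,\sigma_+)$. ∎

## Appendix D. Proof of Theorem 5

Cyclic designs are regular, so Theorem 2 applies. Their normalized eigenvalues are
$$\hat g(\theta)=\frac1B\sum_{b\in\mathcal B}\cos(2\pi b\theta/N),\qquad\theta\in\mathbb Z_N .$$

### D.1 Sufficiency

We argue as in Alon and Roichman (1994). For uniformly random $\mathcal B$ and $\theta\ne0$, we have $\mathbb E\hat g(\theta)=O(1/N)$. Hoeffding's inequality for sampling without replacement, a union bound and the Borel–Cantelli lemma give $\max_{\theta\ne0}|\hat g(\theta)|=O(\sqrt{\log N/B})$ almost surely.

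If $B/\log N\to\infty$, every quotient is then $pp^\top+o(1)$, where $p$ lists the color frequencies. The design is therefore ACP and has no sparse cut.

### D.2 Necessity

Suppose that $B=O(\log N)$ along a subsequence and that there is no sparse cut. We show that (1) fails. The argument extracts a set with distinct subset sums and uses a Riesz product, following a standard pattern from the theory of Sidon sets (Pisier, 1983).

*Step 1: the diameter is $O(\log N)$.* Let $|t|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$, so that $8|t|_{\mathbb T}^2\le1-\cos2\pi t\le2\pi|t|_{\mathbb T}$. Fix $\theta\ne0$, let $u$ be uniform on $[0,1]$, and set $W=\{n:(n\theta/N+u)\bmod1<1/2\}$. Then $\mathbb P(n\in W,n'\notin W)=|(n-n')\theta/N|_{\mathbb T}$. Averaging (7) over $u$ gives
$$\frac1{2\pi}\le\alpha+K_\alpha\sqrt{(1-\hat g(\theta))/8}.$$
Taking $\alpha=1/(4\pi)$ shows that $\hat g(\theta)\le1-\gamma$ for a constant $\gamma>0$.

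The lazy random walk reaches each residue in $k$ steps with probability at least $1/N-(1-\gamma/2)^k$. So there is an integer $M$, with $2B\le M=O(\log N)$, such that every residue is a sum of at most $M$ elements of $\pm\mathcal B$.

*Step 2: many diagonals have distinct subset sums.* Record a sum by its vector of multiplicities in $\mathbb Z_{\ge0}^{2B}$. Order these vectors first by their total and then lexicographically, and represent each residue by its least vector.

This order is preserved by addition. Hence any vector coordinatewise below a representative is itself a representative. In particular, the support of a representative has distinct subset sums modulo $N$.

Let $\mathcal T\subset\pm\mathcal B$ be a largest such support, and let $r=|\mathcal T|$. Counting representatives gives
$$N\le\sum_{j\le r}\binom{2B}{j}\binom Mj\le(eM/r)^{2r}.$$
Since $M=O(\log N)$, this forces $r\ge cM\ge cB$ for a constant $c>0$. Also $r\le B$, because $\mathcal T$ cannot contain both $b$ and $-b$.

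*Step 3: a negative eigenvalue.* For $|u|\le1/2$, define
$$P_u(\theta)=\prod_{t\in\mathcal T}\big(1+2u\cos(2\pi t\theta/N)\big).$$
This function is nonnegative, and it has mean one over $\theta$ because the subset sums are distinct. Expanding the product gives
$$\frac1N\sum_\theta P_u(\theta)\hat g(\theta)=\sum_{j\ge1}\beta_ju^j,\qquad\beta_j\ge0,\quad\beta_1=r/B .$$
Taking $u=1/2$ shows that $\sum_j2^{-j}\beta_j\le1$. The terms with $j\ge2$ therefore total at most $4u^2$ in absolute value. At $u=-\beta_1/8$, the whole sum is at most $-\beta_1^2/16$. Thus $\hat g(\theta)\le-c^2/16$ for some $\theta$.

Finally, $\hat g(\theta)$ is the sum of the values of $\langle g_ng_{n'}\rangle_G$ at $g_n=\cos(2\pi n\theta/N)$ and at $g_n=\sin(2\pi n\theta/N)$. One of these values is at most $-c^2/32$, so (1) fails. The design is not ACP, and Theorem 2 completes the proof. ∎
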